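# Trading Attacks for Samples in Adversarially Robust Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study adversarially robust Gaussian process (GP) optimization when the learner may consult the adversary a limited number of times. Besides taking noisy samples, it may submit $N$ candidate points to an attacker, who reveals a nearly worst-case perturbation of each. Without attacks, the Matérn-$\nu$ kernel in dimension $p$ requires about $\eta^{-2-p/\nu}$ samples for accuracy $\eta$. We determine the trade-off between attacks and samples up to logarithmic factors, by giving an algorithm, CapOpt, and an algorithm-independent lower bound. For Euclidean perturbations, $p\ge2$ and $\nu>1$, the sample complexity initially falls by the factor $N^{\frac{2}{p-1}+\frac{p}{2\nu}}$, and it levels off at $\eta^{-2-(p-1)/\max\{\nu,2\}}$. An attacker therefore removes one dimension and raises the effective smoothness to at least two. When $\nu\ge2$, the whole saving is obtained from $\tilde O(\eta^{-3/10})$ attacks in every dimension.

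## 1 Introduction

GP methods are a standard tool for maximizing an expensive function from noisy evaluations. Bogunovic, Scarlett, Jegelka and Cevher [1] introduced a robust version of this task, in which the reported point is judged by the lowest function value within distance $\epsilon$ of it. Their adversary acts only once the optimization is over, so the learner must discover every weakness of a candidate by itself.

In many design processes, a candidate can also be handed to a red team, a falsification tool or an auditor with white-box access, who reports a harmful perturbation. Such reports tend to be much scarcer than ordinary evaluations. This raises a quantitative question: *how many samples is an attack worth?*

**Related work.** For the Matérn kernel, a lower bound of $\Omega(\eta^{-2-p/\nu})$ samples was proved in [1], building on [2]. Cai and Scarlett [3] extended it to arbitrary success probabilities. Ma, Chen and Scarlett [4] improved the upper bound of [1] to one that matches this order up to logarithmic factors. In these works the learner chooses the perturbations, which is the case $N=0$ here.

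Oracles that return a worst case appear in robust convex optimization as pessimizing oracles [5], and in robust classification as perfect attack oracles [6]. Głuch and Urbanke [7] observed that an attacker can help a classifier to learn. We are not aware of an earlier trade-off between such calls and noisy samples in GP optimization.

Several of our tools are borrowed. Counting the cubes on which a Sobolev function is poorly approximated goes back to Birman and Solomyak [8]. Hu and Simchi-Levi [9] recently used the sharing of a Sobolev norm among many cells for upper and lower bounds in reinforcement learning. Our geometric lemma adapts Minty's parametrization [10] and Dudley's approximation of convex bodies [11]. Our elimination step combines random sampling in the style of Clarkson [12] with the Occam argument [13].

**Contributions.** We formulate robust GP optimization with a budget of attacks. We give an algorithm that uses a few real attacks to learn where further attacks would land, and then imitates the attacker with ordinary samples. We prove a lower bound showing that its trade-off is optimal up to logarithmic factors for $\ell_\rho$ perturbations, $1\le\rho\le2$. The exponents depend on $\rho$, whereas without attacks they do not.

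## 2 Problem Setup

**Model.** Let $D=[0,1]^p$ with $p\ge2$. The unknown $f$ lies in $\mathcal F_k(B)$, the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu>1$ and $k(x,x)=1$. A *sample* at any chosen $z\in D$ returns $f(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

**Optimization goal.** Fix $\epsilon\in(0,\frac12)$ and $\rho\in[1,2]$. Distances are measured in the $\ell_\rho$ norm $\|\cdot\|$. Define
$$A(x)=\{z\in D:\|z-x\|\le\epsilon\},\qquad g(x)=\min_{z\in A(x)}f(z),\qquad r_\epsilon(x)=\max_D g-g(x).$$
Thus $r_\epsilon$ is the $\epsilon$-regret of [1]. The learner must report $x$ with $r_\epsilon(x)\le\eta$, with probability at least $1-\xi$.

**Attacks.** Fix $\kappa\in(0,\frac12]$. An *attack* on $x$ returns a point
$$z\in A(x)\quad\text{with}\quad f(z)\le g(x)+\kappa\eta. \tag{1}$$
No function value is returned. The attacker may choose among the permitted answers using $f$ and the entire history.

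Let $T^*(\eta,N)$ be the least number of samples with which the goal can be met, using at most $N$ attacks, for every $f\in\mathcal F_k(B)$ and every attacker. All parameters other than $\eta$ and $N$ are fixed and known, and $\eta$ is sufficiently small. Constants may depend on the fixed parameters, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\eta)$.

**Limits of the existing arguments.** The hard instances of [1] hide one narrow valley, which a constant number of attacks would expose. Their lower bound therefore does not carry over. In the other direction, one can run the StableOpt algorithm of [1] with the attacker supplying the perturbations. Its analysis, however, still pays for the information gain of the whole $p$-dimensional domain.

## 3 Proposed Algorithm and Theory

The trade-off is expressed through
$$K=\eta^{-\frac{p-1}{\max\{\nu,\rho\}}},\qquad h_N=(N\eta^2)^{\frac1{2\nu}},\qquad \Phi(N)=K+h_N^{-(p-1)}+N^{-\frac{\rho}{p-1}}\,h_N^{-p}. \tag{2}$$
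Roughly, $K$ counts the places that must be checked to rule out all bad candidates. The norm bound allows only $O(N)$ valleys of depth $\eta$ that are narrower than $h_N$, so these can be left to the attacker. The last two terms are the cost of searching a layer of thickness $N^{-\rho/(p-1)}$ for the wider valleys.

CapOpt works with the dyadic partitions of $D$, whose level-$j$ cubes have side $2^{-j}$. Put $s=\nu+p/2$, and let $J$ be the finest level. To *fit* a cube $Q$, take a regular grid of $(\lfloor s\rfloor+1)^p$ points in it, average $\Theta(J4^{\nu J})$ samples at each point, and interpolate the averages by a tensor-product polynomial $\hat f_Q$. Each cube is fitted at most once. We regard the noise for all possible fits as drawn in advance.

**Lemma 1.** *There is a constant $C_0$ such that, with $\tau=C_02^{-\nu J}$, the following holds with probability at least $1-\xi/2$. For every $j\le J$, fewer than $4^{\nu(J-j)}$ cubes of level $j$ have $\sup_Q|\hat f_Q-f|>\tau$.*

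We call these cubes *inaccurate* and the others *accurate*. In particular, all level-$J$ cubes are accurate. We take the least $J$ with $\tau\le\eta/18$. We write $\tilde f(z)$ for the value at $z$ of the level-$J$ fit, so evaluating $\tilde f(z)$ fits one cube. Let $L$ be a Lipschitz constant for all of $\mathcal F_k(B)$, and let $G$ be a $(\tau/L)$-net of $D$ of size $O(\eta^{-p})$.

The algorithm has a parameter $n\in[1,K]$. Let $j_0\ge0$ be the least integer with $4^{\nu(J-j_0)}\le n$, and call the level-$j_0$ cubes *base cubes*. Put
$$\delta_0=(\epsilon/4)^{1/\rho},\qquad w=\delta_0\,n^{-1/(p-1)}.$$
With $C_1$ the constant of Lemma 2 below, $\mathrm{Cap}(x,z)$ consists of the base cubes that both

- lie within distance $C_1w$ of the base cube containing $z$, and
- meet the shell $\{y:|\|y-x\|-\epsilon|\le C_1w^\rho\}$.

Finally, let $m_1=\lceil Cn\log\frac1\eta\rceil$ and $m_2=\lceil CK\log\frac1\eta\rceil$ for a large constant $C$.

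> **Algorithm 1: the test of CapOpt at threshold $v$**
>
> Set $S=G$. Repeat the following phase $\lfloor\log_2|G|\rfloor+1$ times, or until $S$ is empty.
>
> 1. **Attack.** Draw $m_1$ independent uniform points of $S$. For each draw $x$, obtain an attack $z$. If $\tilde f(z)>v$, return $x$. Otherwise, fit the cubes of $\mathrm{Cap}(x,z)$ and the cubes of levels $j_0,\dots,J$ containing $z$.
> 2. **Imitate.** Draw $m_2$ fresh uniform points of $S$. For each draw $x$, look for a fitted, undiscarded cube $Q$ and a point $z\in Q\cap A(x)$ with $\hat f_Q(z)\le v+2\tau$. If one is found and $\tilde f(z)>v+4\tau$, discard $Q$ and look again. Otherwise, move to the next draw.
> 3. **Eliminate.** Let $Z$ be the closure of the set of points in fitted level-$J$ cubes at which $\tilde f\le v+4\tau$. Remove from $S$ all $x$ with $\mathrm{dist}(x,Z)\le\epsilon+\tau/L$.
>
> If no point has been returned, return "none".

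CapOpt bisects the interval $[-B,B]$ with this test. A returned point raises the lower end to $v$, and "none" lowers the upper end to $v$. Once the interval has length at most $\tau$, it reports the last returned point, or any point if there was none.

### 3.1 Upper bound on sample complexity

**Theorem 1 (Upper Bound).** *For every $N\ge1$,*
$$T^*(\eta,N)=\tilde O\big(\eta^{-2}\Phi(N)\big).$$
*Moreover, there is a constant $C_2$ such that $T^*(\eta,N)=\tilde O(\eta^{-2}K)$ whenever $N\ge C_2K\log^3\frac1\eta$.*

The proof, given in the supplementary material, rests on a geometric fact. If no attack in a collection lands deep inside the ball of any attacked candidate, then all of them lie in $O(n)$ thin caps. Deep attacks are also useful, since $O(n)$ of them refute all the candidates whose balls they penetrate.

### 3.2 Lower bound on sample complexity

**Theorem 2 (Lower Bound).** *Fix any $\xi\in(0,1)$. There is a constant $c>0$ such that the following hold.*

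1. *For every $N$, including $N=\infty$, we have $T^*(\eta,N)=\Omega(\eta^{-2}K)$.*
2. *For $1\le N\le c\,\eta^{-(p-1)/\rho}$, we have $T^*(\eta,N)=\Omega(\eta^{-2}\Phi(N))$.*

The first part hides a bump that the attacker has no need to reveal. The second part hides more valleys than there are attacks, each placed so that it harms only nearby candidates. The attacker in this second construction is exact.

**Corollary.** *If $2\nu+p-1\ge2\rho$, and in particular if $p\ge3$ or $\nu\ge\frac32$, then*
$$T^*(\eta,N)=\tilde\Theta\big(\eta^{-2}\Phi(N)\big)\qquad\text{for all }N\ge1.$$

Indeed, for $N>c\eta^{-(p-1)/\rho}$ the hypothesis gives $h_N=\Omega(\eta^{1/\rho})$. Also $h_N\ge\eta^{1/\nu}$ and $N^{-\rho/(p-1)}=O(h_N)$, so $\Phi(N)=O(K)$ and the first part of Theorem 2 applies.

The only other case is $p=2$ with $\nu<\rho-\frac12$. There the theorems determine $T^*$ outside a polylogarithmic window around $N=\eta^{-1/\rho}$, across which it drops by a polynomial factor.

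For $\nu\ge\rho$, the number of attacks necessary and sufficient for the full saving is
$$N^*=\tilde\Theta\Big(\eta^{-\frac{2(p-1)}{2\rho\nu+p(p-1)}}\Big).$$
For $\rho=2$, the exponent is at most $3/10$. The following Euclidean examples omit logarithmic factors.

| $(p,\nu)$ | Samples without attacks | Samples with unlimited attacks | Attacks needed for the full saving |
|---|---|---|---|
| $(2,\,5/2)$ | $\eta^{-14/5}$ | $\eta^{-12/5}$ | $\eta^{-1/6}$ |
| $(3,\,3/2)$ | $\eta^{-4}$ | $\eta^{-3}$ | $\eta^{-1/2}$ |
| $(5,\,5/2)$ | $\eta^{-4}$ | $\eta^{-18/5}$ | $\eta^{-4/15}$ |

## 4 Variations of CapOpt

The upper bound extends to the settings below, for which we claim no matching lower bounds. The details are in Appendix B.

**Other norms.** Theorem 1 holds with $\rho=1$ for every norm, including the weighted $\ell_\infty$ norms used in [1]. It holds with $\rho=2$ for every norm that is $C^2$ away from the origin.

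**One dimension.** For $p=1$, polylogarithmically many attacks reduce the number of samples to $\tilde O(\eta^{-2})$.

**Rough kernels.** For $0<\nu<1$, Theorem 1 holds with $K=\eta^{-(p-1)/(\rho\nu)}$.

## 5 Conclusion

We have determined the exchange rate between attacks and samples in robust optimization with Matérn kernels. Attacks confine the search to an increasingly thin layer, until only a $(p-1)$-dimensional problem remains.

Our results concern query counts, and we have not evaluated the algorithm experimentally. The first part of Theorem 2 uses the tolerance $\kappa>0$, and we do not know the optimal rate for an exact Euclidean attacker. Tight rates for $\nu\le1$ and for vanishing $\epsilon$ are also open.

# Supplementary Material

## A Proofs of Theoretical Results

We use two standard facts.

- The Matérn RKHS on $D$ consists of the restrictions of functions in $H^s(\mathbb R^p)$, where $s=\nu+p/2$, with equivalent norms [14, Ch. 10]. For $\nu>1$, Sobolev embedding then provides the constant $L$.
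- On the unit cube, $\inf_P\|f-P\|_{H^s}\le C|f|_{H^s}$. Here $P$ ranges over polynomials of degree less than $s$, and $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm [15].

### A.1 Proof of Theorem 1 (upper bound)

#### A.1.1 Preliminaries

Moving $z$ along the segment toward $x$ until it enters $A(x)$ shows that
$$g(x)\le f(z)+L\max\{\|x-z\|-\epsilon,\,0\}\qquad(x,z\in D). \tag{3}$$
In particular, $g$ is $L$-Lipschitz.

*Proof of Lemma 1.* Let $e_Q$ be the error of the best uniform approximation to $f$ on $Q$ by a polynomial of degree less than $s$. The second fact above, Sobolev embedding and scaling give $e_Q\le C2^{-\nu j}|f|_{H^s(Q)}$ at level $j$. Squared seminorms are superadditive over disjoint cubes. Hence $\sum_Qe_Q^2\le(C')^24^{-\nu j}$, and fewer than $4^{\nu(J-j)}$ cubes have $e_Q>C'2^{-\nu J}$.

There are $O(2^{pJ})$ interpolation nodes in all. By a union bound, with probability at least $1-\xi/2$, every average has error at most $2^{-\nu J}$. Interpolation reproduces polynomials of degree less than $s$, and its Lebesgue constant does not depend on $Q$. Therefore $\sup_Q|\hat f_Q-f|=O(e_Q+2^{-\nu J})$. ∎

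We need one property of the norm. For every $y$ with $\|y\|\ge\epsilon/4$, there is a linear functional $\varphi$ of dual norm one such that $\varphi(y)=\|y\|$ and
$$\|y+e\|\le\|y\|+\varphi(e)+C\|e\|^\rho\qquad\text{for all }e. \tag{4}$$
For $\rho=1$, this holds with $C=2$ by the triangle inequality. For $1<\rho\le2$, sum the scalar inequality
$$|a+b|^\rho\le|a|^\rho+\rho|a|^{\rho-1}\mathrm{sgn}(a)\,b+C|b|^\rho$$
over the coordinates, and use the concavity of $t\mapsto t^{1/\rho}$.

**Lemma 2.** *There is a constant $C_1\ge4$ with the following property. Let $a\in[\epsilon/2,2\epsilon]$ and $0<\delta\le\delta_0$. Suppose that the pairs $(x_i,z_i)_{i\in I}$ in $D\times D$ satisfy*
$$\|x_i-z_i\|\le a,\qquad\|x_i-z_j\|\ge a-\delta^\rho\qquad(i,j\in I).$$
*Then there is $I_0\subseteq I$ of size $O(\delta^{-(p-1)})$ such that every $j\in I$ has an $i\in I_0$ with*
$$\|z_j-z_i\|\le C_1\delta,\qquad\|z_j-x_i\|\le a+C_1\delta^\rho.$$

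*Proof.* Note that $\|z_i-x_i\|\ge\epsilon/4$, and put $u_i=(z_i-x_i)/\|z_i-x_i\|$. Split $I$ into $O(1)$ groups, in each of which $\|u_i-u\|\le\frac12$ for some $u$ with $\|u\|=1$. Write $z_i=y_i+t_iu$ with $y_i\in u^\perp$, and subdivide so that $|t_i-t_j|\le\epsilon/4$ within each group. It suffices to treat one group. We write $|\cdot|$ for the Euclidean norm.

Fix $i,j$, and put $y=y_j-y_i$ and $t=t_j-t_i$. If $t\le0$, then
$$z_j-x_i=(\|z_i-x_i\|-|t|)\,u_i+|t|(u_i-u)+y.$$
It follows that $a-\delta^\rho\le a-|t|/2+\|y\|$. If $t>0$, exchange $i$ and $j$. In both cases,
$$\|z_j-z_i\|=O(|y|+\delta). \tag{5}$$
With $H=\delta^{\rho-2}\ge1$, this implies $\|z_j-z_i\|^\rho=O(H(|y|^2+\delta^2))$.

Let $\varphi_i$ be the functional in (4) at $z_i-x_i$. Since $\varphi_i(u)\in[\frac12,1]$, there is a bounded vector $\theta_i\in u^\perp$ such that
$$\varphi_i(y'+t'u)=\varphi_i(u)\,(t'+\langle\theta_i,y'\rangle)\qquad(y'\in u^\perp,\ t'\in\mathbb R).$$
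Apply (4) to $z_j-x_i$ and to $z_i-x_j$, both of which have norm at least $a-\delta^\rho$. For a constant $\Lambda\ge1$, we obtain
$$t+\langle\theta_i,y\rangle\ge-\Lambda H(|y|^2+\delta^2),\qquad t+\langle\theta_j,y\rangle\le\Lambda H(|y|^2+\delta^2). \tag{6}$$

Define $q_i=y_i-\theta_i/(4\Lambda H)$. Subtracting the inequalities in (6) gives
$$\langle q_j-q_i,y\rangle\ge\tfrac12(|y|^2-\delta^2).$$
Suppose that $|q_j-q_i|\le\delta$. Then $|y|\le3\delta$, and hence $|\theta_j-\theta_i|\le16\Lambda H\delta$. By (5), $\|z_j-z_i\|=O(\delta)$. By the second inequality in (6),
$$t+\langle\theta_i,y\rangle\le10\Lambda H\delta^2+48\Lambda H\delta^2=58\Lambda\delta^\rho.$$
Thus (4) gives $\|z_j-x_i\|\le a+O(\delta^\rho)$.

The $q_i$ lie in a bounded subset of the $(p-1)$-dimensional space $u^\perp$. A maximal $\delta$-separated subfamily therefore provides $I_0$. ∎

**Lemma 3.** *Let $Z\subseteq D$ be compact, $a\in[\epsilon,2\epsilon]$ and $0<\delta\le\delta_0$. There is $Z_0\subseteq Z$ of size $O(\delta^{-(p-1)})$ such that, for $x\in D$,*
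$$\mathrm{dist}(x,Z)\le a-\delta^\rho\quad\Longrightarrow\quad\mathrm{dist}(x,Z_0)\le a.$$

*Proof.* An $(a/2)$-net of $Z$ handles the points with $\mathrm{dist}(x,Z)\le a/2$. For the others, the slack $a-\mathrm{dist}(x,Z)$ lies in an interval $[\gamma,(1+1/C_1)\gamma]$, where $\gamma=\delta^\rho(1+1/C_1)^l\le a/2$ for some integer $l\ge0$.

Fix $l$, and pair each such $x$ with a nearest point of $Z$. Apply Lemma 2 with the two roles exchanged, radius $a-\gamma$ and scale $(\gamma/C_1)^{1/\rho}\le\delta_0$. It yields $O(\gamma^{-(p-1)/\rho})$ points of $Z$ such that each of these $x$ is within $(a-\gamma)+\gamma=a$ of one of them. The sum over $l$ is geometric. ∎

**Lemma 4.** *Fix a probability measure $\mu$, a set $V$ and a finite family $\mathcal B$ of sets. Take $m\ge4(q\ln(|\mathcal B|+1)+\ln(1/\xi'))$ independent draws from $\mu$. With probability at least $1-\xi'$, every union $U$ of at most $q$ members of $\mathcal B$ that contains all draws lying in $V$ satisfies $\mu(V\setminus U)\le\frac14$.*

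*Proof.* There are at most $(|\mathcal B|+1)^q$ such unions. If $\mu(V\setminus U)>\frac14$, then all draws miss $V\setminus U$ with probability at most $e^{-m/4}$. ∎

#### A.1.2 Each phase halves the candidate set

Condition on noise for which the conclusion of Lemma 1 holds. There are then $O(n)$ inaccurate cubes at levels $j_0,\dots,J$. Condition also on the history before a phase, and let $\mu$ be uniform on the current $S$. We show that, with probability at least $1-2\xi\eta$, the phase either returns a point or removes at least half of $S$.

**The attack step.** For an accurate cube $Q$, define
$$F_Q=\{x\in D:\ \hat f_Q(z)\le v+2\tau\text{ for some }z\in Q\cap A(x)\}.$$
For an inaccurate cube, put $F_Q=\emptyset$. Let $\mathcal B_1$ consist of the sets $F_Q$ and the unions $\bigcup_{Q\in\mathrm{Cap}(x,z)}F_Q$ for $x\in G$ and $z\in D$. A cap depends on $z$ only through its base cube. Hence $\ln|\mathcal B_1|=O(\log\frac1\eta)$, and the family does not depend on the current draws.

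Suppose that no point is returned, and let $(x_i,z_i)$ be the draws and their attacks. Then $\tilde f(z_i)\le v$. Consequently, if an accurate cube $Q$ contains $z_i$, then $F_Q$ contains every point of $D$ within distance $\epsilon$ of $z_i$. We divide the draws into three kinds.

1. *Draws within $\epsilon-w^\rho$ of some $z_j$.* By Lemma 3, $O(n)$ of the attack points have $\epsilon$-balls covering these draws. The sets $F_Q$ of their level-$J$ cubes therefore cover them too.
2. *Other draws for which the base cube of $z_i$ is inaccurate.* The first accurate descendant containing $z_i$ has been fitted, and it is a child of an inaccurate cube. There are $O(n)$ such children, and their sets $F_Q$ cover these draws.
3. *The remaining draws.* Their pairs satisfy Lemma 2 with $a=\epsilon$ and $\delta=w$. Hence there are $O(n)$ representatives such that each of these $z_j$ has a representative $i$ with
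$$\|z_j-z_i\|\le C_1w,\qquad\epsilon-w^\rho\le\|z_j-x_i\|\le\epsilon+C_1w^\rho.$$
The base cube of $z_j$ is accurate and belongs to $\mathrm{Cap}(x_i,z_i)$. Thus $O(n)$ cap unions cover these draws.

All draws are therefore covered by $O(n)$ members of $\mathcal B_1$, each involving only fitted cubes. Apply Lemma 4 to the set $D$, with $\xi'=\xi\eta$. Outside an event of probability $\xi\eta$, the set
$$V=\bigcup_{Q\text{ fitted by the end of Step 1}}F_Q$$
satisfies $\mu(V)\ge\frac34$. Since Lemma 4 is uniform over unions, it does not matter how the attacks depend on the draws.

**The imitation step.** On an accurate cube, $\tilde f\le\hat f_Q+2\tau$, so such a cube is never discarded. For a draw $x\in V$, the search must therefore end at a point $z\in A(x)$ with $\tilde f(z)\le v+4\tau$. Hence every draw in $V$ has $\mathrm{dist}(x,Z)\le\epsilon$.

For a level-$J$ cube $Q$, let $Z_Q$ be the closure of $\{z\in Q:\tilde f(z)\le v+4\tau\}$, and put
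$$E_Q=\{x\in D:\mathrm{dist}(x,Z_Q)\le\epsilon+\tau/L\}.$$
These sets form a fixed family $\mathcal B_2$ of size $2^{pJ}$. Step 3 removes every $E_Q$ with $Q$ fitted. There are two ways to cover $\{x\in D:\mathrm{dist}(x,Z)\le\epsilon\}$ by such sets.

- Lemma 3 with $a=\epsilon+\tau/L$ and $\delta^\rho=\tau/L$ gives a cover of size $O(\eta^{-(p-1)/\rho})$.
- Alternatively, put $\delta=2^{-J}$. Lemma 3 with $a=\epsilon$ covers the points at distance at most $\epsilon-\delta^\rho$ from $Z$. Pair each remaining point with a nearest point of $Z$. By Lemma 2, these nearest points lie in $O(\delta^{-(p-1)})$ balls of radius $C_1\delta$, each meeting the closures of $O(1)$ level-$J$ cubes. This gives a cover of size $O(\eta^{-(p-1)/\nu})$.

The smaller cover has $O(K)$ members, and its union $U$ contains all draws in $V$. Since $V$ was fixed before those draws, Lemma 4 gives $\mu(V\setminus U)\le\frac14$, except with probability $\xi\eta$. Thus $\mu(U)\ge\frac12$, as required.

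#### A.1.3 Regret and cost

There are $O(\log^2\frac1\eta)$ phases in all. For small $\eta$, with probability at least $1-\xi$, Lemma 1 and the preceding conclusion hold throughout. We work on this event, and halt the algorithm if it exceeds the budget derived below.

If a test returns $x$, then (1) gives $g(x)\ge v-\tau-\kappa\eta$. If it returns "none", then $S$ is empty. Since $f\le v+5\tau$ on $Z$, inequality (3) gives $g\le v+6\tau$ on $G$, and hence $\max_Dg\le v+7\tau$. The corresponding statements at the initial endpoints follow from $|f|\le B$. The reported point therefore has regret at most $9\tau+\kappa\eta\le\eta$.

The number of attacks is at most $C_2n\log^3\frac1\eta$ for a constant $C_2$. To count fits, let $b=2^{-j_0}=\Theta(\min\{1,h_n\})$. The cubes of a cap lie in the intersection of a ball of radius $O(w+b)$ and a shell of thickness $O(w^\rho+b)$. A convex surface has area $O(R^{p-1})$ inside a ball of radius $R$. By the coarea formula,
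$$|\mathrm{Cap}(x,z)|=O\big((1+w/b)^{p-1}(1+w^\rho/b)\big).$$
If $w\le b$, then $n$ times this bound is $O(n)=O(K)$. Otherwise it is $O(b^{-(p-1)}+w^\rho b^{-p})$. In either case, Step 1 makes $\tilde O(\Phi(n))$ fits in total.

Step 2 makes at most one fit per draw and one per discarded cube. Only the $O(n)$ inaccurate cubes can be discarded. Each fit uses $\tilde O(\eta^{-2})$ samples, so the total is $\tilde O(\eta^{-2}\Phi(n))$.

Given $N$, put $n=N/(C_2\log^3\frac1\eta)$.

- If $1\le n<K$, run CapOpt and use $\Phi(n)=\tilde O(\Phi(N))$.
- If $n<1$, fit all level-$J$ cubes and maximize $\inf_{A(x)}\tilde f$ to within $\tau$. The regret is at most $3\tau$, and the number of fits is $O(\eta^{-p/\nu})=\tilde O(\Phi(N))$.
- If $n\ge K$, replace Steps 1 and 2 by attacking each of $m_2$ draws, returning the draw if $\tilde f(z)>v$. When no point is returned, every draw is within $\epsilon$ of $Z$, so the analysis of the imitation step applies with $V=D$. For $C_2$ large enough, this uses at most $N$ attacks and $\tilde O(K)$ fits.

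This proves Theorem 1. ∎

### A.2 Proof of Theorem 2 (lower bound)

#### A.2.1 Preliminaries

An *instance* is a function together with a deterministic attack map. It is *admissible* if the function lies in $\mathcal F_k(B)$ and the map satisfies (1). The following change-of-measure argument is in the spirit of [2, 3]. Put $\gamma=(1-\xi)/4$.

**Lemma 5.** *Partition $D$ into regions $\mathcal R_1,\dots,\mathcal R_M$. For $\omega\in[W]^M$ and $i\in[M]$, let $I_\omega$ and $I_{\omega,i}$ be instances with the following properties.*

1. *$I_{\omega,i}$ is admissible and does not depend on $\omega_i$. All its points of regret at most $\eta$ lie in $\mathcal R_i$.*
2. *The functions of $I_\omega$ and $I_{\omega,i}$ differ by at most $4\eta$, and only on a set $Y_{i,\omega_i}$. The sets $Y_{i,1},\dots,Y_{i,W}$ are disjoint subsets of $\mathcal R_i$.*
3. *Each $x$ has at most $q$ relevant indices, which do not depend on $\omega$. For every other $i$, the two attack maps agree at $x$.*

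*If $qN+1\le\gamma M$ (with $qN=0$ when $q=0$), then $T^*(\eta,N)\ge\gamma^3\sigma^2MW/\eta^2$.*

*Proof.* Take a successful algorithm using at most $T$ samples, and put $t=T/(\gamma M)$. For a given $i$, stop it just before it would exceed $t$ samples in $\mathcal R_i$ or attack a point for which $i$ is relevant. Let $\mathcal E_i$ be the event that it is never stopped and reports a point outside $\mathcal R_i$.

In any run, $\mathcal E_i$ fails for at most $\gamma M+qN+1\le2\gamma M$ indices. Its probability under $I_\omega$, averaged over $i$, is therefore at least $1-2\gamma$. Under $I_{\omega,i}$ it has probability at most $\xi$. Thus the laws $P_\omega$ and $P_{\omega,i}$ of the stopped transcript have average total variation distance at least $2\gamma$.

The attacks agree until the stopping time. The chain rule for relative entropy gives
$$\mathrm{KL}(P_{\omega,i}\|P_\omega)\le\frac{8\eta^2}{\sigma^2}\,\mathbb E_{\omega,i}\big[\text{number of samples in }Y_{i,\omega_i}\big].$$
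The law $P_{\omega,i}$ does not depend on $\omega_i$, so the average of the right side over $\omega_i$ is at most $8\eta^2t/(\sigma^2W)$. The inequalities of Pinsker and Jensen now give $(2\gamma)^2\le4\eta^2t/(\sigma^2W)$, which rearranges to the claim. ∎

Write $x=(x',x_p)$, and let $\zeta(x)=(x',\min\{x_p+\epsilon,1\})$. If $x_p+\epsilon\le1$, then
$$\zeta(x)_p-z_p\ge\tfrac13\|z-\zeta(x)\|^\rho\qquad(z\in A(x)). \tag{7}$$
Indeed, with $t=\zeta(x)_p-z_p\in[0,1]$, we have $\|z'-x'\|^\rho\le\epsilon^\rho-|\epsilon-t|^\rho\le2t$ and $t^\rho\le t$.

Conversely, let $x_p\le\epsilon$, $0\le t\le\epsilon/2$ and $z'\in[0,1]^{p-1}$. Then
$$\|z'-x'\|^\rho\le\epsilon t\quad\Longrightarrow\quad(z',\epsilon-t)\in A(x), \tag{8}$$
because $|\epsilon-t-x_p|\le\epsilon-t$ and $\epsilon^\rho-(\epsilon-t)^\rho\ge\epsilon t$.

Both constructions start from $f_0(z)=\lambda(\epsilon-z_p)$, whose RKHS norm on $D$ is $O(\lambda)$. Fix a smooth $\beta:\mathbb R^p\to[0,1]$ supported in $(-\frac12,\frac12)^p$, with $\beta(0)=1$. For $b\le1$, a sum of $m$ disjointly supported translates of $\beta(\cdot/b)$ has
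$$\text{RKHS norm }O(\sqrt m\,b^{-\nu}). \tag{9}$$
To see this, note that its $H^j$ norm is $O(\sqrt m\,b^{p/2-j})$ for integers $j\ge0$, and interpolate between $j=0$ and $j=\lceil s\rceil$.

#### A.2.2 A bump that attacks do not reveal

Choose a constant $\lambda>0$ with $\|f_0\|_k\le B/2$. Let $b$ be a sufficiently large constant multiple of $\eta^{1/\max\{\nu,\rho\}}$, rounded so that $1/b$ is an integer. Partition $[0,1]^{p-1}$ into $M=b^{-(p-1)}=\Theta(K)$ tiles with centers $c_i$. Let $\mathcal R_i$ be the product of tile $i$ with $[0,1]$, and define
$$f_i(z)=f_0(z)+2\eta\,\beta\big((z-(c_i,\epsilon))/b\big).$$
By (9), $f_i\in\mathcal F_k(B)$.

For all these functions, the attacker answers $\zeta(x)$. We check (1). If $x_p+\epsilon>1$, then $\zeta(x)$ is a global minimizer of $f_i$. Otherwise, let $z\in A(x)$.

- If $\|z-\zeta(x)\|^\rho\ge6\eta/\lambda$, then (7) gives $f_i(z)\ge f_0(\zeta(x))+2\eta\ge f_i(\zeta(x))$.
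- If not, the bump changes by $O(\eta^{1+1/\rho}/b)\le\kappa\eta$ between the two points, while $f_0(z)\ge f_0(\zeta(x))$.

Thus (1) holds. In particular, under $f_i$ we have $g(c_i,0)\ge2\eta-\kappa\eta>\eta$. For $x\notin\mathcal R_i$, we have $g(x)\le f_0(\zeta(x))\le0$. Lemma 5, with reference function $f_0$, $W=1$ and $q=0$, proves the first part.

#### A.2.3 More valleys than attacks

Partition $[0,1]^{p-1}$ into *cells* of side $w$, and set
$$t_0=pw^\rho/\epsilon,\qquad\lambda=\eta/t_0,\qquad R=(12t_0)^{1/\rho}.$$
The ratio $R/w$ is constant. Fix an integer $a>2R/w$, and group the cells into $M=(aw)^{-(p-1)}$ cubic *tiles* of side $aw$. As before, $\mathcal R_i$ is the product of tile $i$ with $[0,1]$. Choose $w=\Theta(N^{-1/(p-1)})$ so that $1/(aw)$ is an integer and
$$2^{p-1}N+1\le\gamma M,\qquad t_0\le\epsilon/4,\qquad w+4t_0<\tfrac12.$$
Since $N\le c\eta^{-(p-1)/\rho}$, a small enough $c$ ensures $\|f_0\|_k\le B/2$.

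Let $b=Ch_N$. By (9), for a large enough constant $C$, up to $w^{-(p-1)}$ disjoint valleys of width $b$ and depth $4\eta$ have total norm at most $B/2$.

If $b>w/2$, then $h_N=\Omega(w)=\Omega(\eta^{1/\rho})$. Together with $h_N\ge\eta^{1/\nu}$, this gives $\Phi(N)=O(K)$, and the first part suffices. Assume from now on that $b\le w/2$.

**The instances.** A *position* is a pair $(o,t)$ on a grid of spacing $b$ in $[w/4,3w/4]^{p-1}\times[t_0,2t_0]$. The number of positions is
$$W\ge(w/2b)^{p-1}\max\{1,t_0/b\}.$$
Let $\omega$ assign a position to every tile. For each cell with lower corner $y$, in a tile with position $(o,t)$, add to $f_0$ the valley
$$-4\eta\,\beta\big((z-(y+o,\epsilon-t))/b\big).$$
Call the result $f_\omega$, and obtain $f_{\omega,i}$ by omitting the valleys of tile $i$.

Each valley is supported above its own cell, and different positions give disjoint supports. Hence these functions lie in $\mathcal F_k(B)$, take values between $f_0-4\eta$ and $f_0$, and satisfy property 2 of Lemma 5. The attacker returns the lexicographically first exact minimizer in $A(x)$.

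**Attacks are local.** Let $f$ be any of these functions. If $x_p+\epsilon\le1$ and $z\in A(x)$ has $\|z-\zeta(x)\|>R$, then (7) gives
$$f(z)>f_0(\zeta(x))+\lambda R^\rho/3-4\eta=f_0(\zeta(x))\ge f(\zeta(x)).$$
All minimizers therefore lie within $R$ of $\zeta(x)$. This neighborhood meets at most $2^{p-1}$ regions, whose indices we declare relevant to $x$.

If $x_p+\epsilon>1$, then $f(\zeta(x))=-\lambda(1-\epsilon)<-\lambda/2$. On every valley, $f\ge-\lambda(w+4t_0)>-\lambda/2$. The minimizers are thus independent of the valleys. Property 3 holds with $q=2^{p-1}$.

**Only the empty tile is good.** Consider $f_{\omega,i}$, and let $c_i$ be the center of tile $i$. The minimizers for $x=(c_i,0)$ lie above that tile, so $g(c_i,0)=0$. Now let $x\notin\mathcal R_i$.

- If $x_p\le\epsilon$, then (8) shows that $A(x)$ contains the center of the valley above the cell of $x'$. The value there is at most $2\lambda t_0-4\eta=-2\eta$.
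- If $x_p>\epsilon$, then $g(x)\le f_0(\zeta(x))\le-\lambda\epsilon\le-4\eta$.

Thus property 1 holds as well. Lemma 5 gives
$$T^*(\eta,N)=\Omega\big(\eta^{-2}MW\big)=\Omega\Big(\eta^{-2}\big(h_N^{-(p-1)}+N^{-\rho/(p-1)}h_N^{-p}\big)\Big).$$
Combining this with the first part proves Theorem 2. ∎

## B Details on Variations from Section 4

**Other norms.** Appendix A.1 uses the particular norm only through (4). Every norm satisfies (4) with $\rho=1$. A norm that is $C^2$ away from the origin satisfies it with $\rho=2$, by Taylor's theorem for $\|e\|\le\epsilon/8$ and by the triangle inequality for larger $e$.

**One dimension.** For $p=1$, Lemma 2 gives $O(1)$ representatives, and the sum in Lemma 3 is $O(\log\frac1\delta)$. The last case of Appendix A.1.3 then applies with $K=\log\frac1\eta$. It uses $O(\log^4\frac1\eta)$ attacks and fits.

**Rough kernels.** For $0<\nu<1$, functions in $\mathcal F_k(B)$ are $\nu$-Hölder with a uniform constant $L$. Inequality (3) then holds with the maximum raised to the power $\nu$. Replace $\tau/L$ by $(\tau/L)^{1/\nu}$ in the net $G$ and in the elimination radius. The first cover in the imitation step has size $O(\eta^{-(p-1)/(\rho\nu)})$, and the rest of the proof is unchanged.
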